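# On the Optimality of Truncation: The Asymptotic Cost of Faithfully and Correctly Rounded Multiplier Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplier that only needs a faithfully rounded result is usually built by deleting the low columns of its partial product array. Existing optimality results fix an operand recoding and a form of compensation, then maximize the deletion. We study the cheapest array when neither is fixed. An array is a sum of cells with signed power-of-two weights, drawn from a fixed finite library containing AND. Each operand may be recoded separately, arbitrarily and at no cost, and a rounded result is read from the upper half of the sum. For every such library there is a constant $\kappa>0$ such that exact and correctly rounded $n$-bit multiplication both cost $(\kappa+o(1))n^2$, whereas faithful rounding costs $(\kappa/2+o(1))n^2$. Commutative arrays attain all three costs. For unit-cost cells we prove $\kappa\ge0.36$ for AND gates, $\kappa\sim1/w$ for radix-$2^w$ selectors as $w\to\infty$, and $\kappa\sim2/u$ for $u$-input gates as $u\to\infty$. We also show that every faithful array of matrix rank $O(n)$ needs $\log_2n-O(1)$ guard columns.

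## 1. Introduction

The size of a parallel multiplier is governed by its partial product array, since every bit of the array must be generated and then added. Designers have two standard ways to shrink it. Recoding an operand, as in a Booth multiplier, reduces the number of rows. Relaxing the specification to a faithful rounding, so that either neighbor of the true product may be returned, allows almost half of the columns to be truncated.

Drane, Coward, Temel and Leslie-Hurd [1] combined the two without losing commutativity. They recode both operands, truncate symmetrically, and calculate how many columns their design can discard. The construction shows that a truncated array can usefully contain bits which appear nowhere in the exact array. This raises a question that no error analysis of a single design can answer. With complete freedom to recode the operands and invent new bits, could a faithful array be much smaller than half of an exact one? Could the same freedom provide a saving even under correct rounding?

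This paper shows that, to leading order, the answer to both questions is no. We fix a finite library of cells and count their total cost, with any recoding of the individual operands available for free. A faithful array then costs asymptotically half as much as the best exact array, and a correctly rounded array costs asymptotically as much as the best exact array. The results concern array architectures as the bitwidth grows. They do not apply to general circuits, such as Karatsuba multipliers, which reuse intermediate sums.

Section 2 defines the model and reviews earlier work. Section 3 develops the lower bound arguments and a matching construction. Section 4 states and proves the three theorems.

The contributions are:

- the asymptotic minimum cost of an array at every error threshold, and under faithful and correct rounding, in terms of one constant of the library, with no leading-order penalty for commutativity (Theorem 1);
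- lower bounds on that constant for unit-cost one-bit cells, which are asymptotically sharp for high-radix selectors and for gates with many inputs (Theorem 2);
- the minimum number of guard columns, up to an additive constant, for faithful arrays with a rank bound between $2n$ and $2^{n/2}$ (Theorem 3).

## 2. Background

### 2.1 Partial Product Arrays

The operands $a,b$ lie in $I=\{0,\dots,2^n-1\}$ and have bits $a_i,b_j$. We regard a function of $(a,b)$ as a matrix with rows indexed by $a$ and columns by $b$. Logarithms are to base two.

A *library* is a finite set of functions $z:X_z\times Y_z\to\mathbb Z$, where $X_z$ and $Y_z$ are finite. Each function has a positive cost, which may include its share of the reduction tree. We assume that the library contains AND. An *array* is a sum

$$
P(a,b)=\sum_{t=1}^{T}\pm\,2^{c_t}\,z_t\big(f_t(a),g_t(b)\big), \tag{1}
$$

where each $z_t$ belongs to the library and the *recoders* $f_t,g_t$ are arbitrary functions. Each term is a *cell*, and the integer $c_t\ge0$ is its *column*. The cost of the array is the total cost of the $z_t$.

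This model includes AND arrays, Booth arrays of any fixed radix with precomputed multiples, and tilings by lookup tables or fixed-size sub-multipliers. It also includes constants and the compensation bits of [1].

Used as a multiplier, an array is summed modulo $2^{2n}$, and its rounded output is $\lfloor P/2^n\rfloor\bmod2^n$. We consider three specifications.

- The array has *error at most $2^p$* if $P\equiv ab+\Delta\pmod{2^{2n}}$ with $|\Delta(a,b)|\le2^p$ for all $a,b$.
- It is *faithful* if the output is always $\lfloor ab/2^n\rfloor$ or $\lceil ab/2^n\rceil$. Its error is then at most $2^{n+1}$.
- It is *correctly rounded* if the output is $ab/2^n$ rounded in one fixed mode: down, up, or to nearest with ties to even.

Let $E(n)$ be the least cost of an array that equals $ab$ as an integer. Splitting the operands into $m$-bit digits gives $E(n)\le\lceil n/m\rceil^2E(m)$. Hence

$$
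\kappa:=\inf_m\frac{E(m)}{m^2}=\lim_{n\to\infty}\frac{E(n)}{n^2}.
$$

The ordinary AND array has $\ell_c=\min(c+1,\,2n-1-c)$ bits in column $c$, for $0\le c<2n$. We write

$$
N(n,p)=\sum_{p\le c<2n}\ell_c .
$$

Thus $N(n,0)=n^2$, and both $N(n,n)$ and $N(n,n+1)$ equal $n^2/2+O(n)$. In statements about a general library, implied constants may depend on the library, but not on $n$ or $p$.

The results also hold for two's complement operands. Offsetting both operands by $2^{n-1}$ changes the product by terms worth $O(n)$ AND cells. The arguments involving residues, in Lemmas 5–7 and Theorem 3, apply equally to the signed range.

### 2.2 Truncated Multiplication

Truncation was first compensated by a constant [2], and later by functions of the discarded bits [3]. Drane, Rose and Constantinides [4] derived conditions for faithful rounding in several such schemes. The commutative Booth design of [1] removes $k$ columns, where $k$ is the largest even integer with $k\le5\cdot2^{n-k-2}$. It therefore keeps $\log n+O(1)$ *guard columns* below the result. Böttcher, Kumm and de Dinechin [5] optimize truncated FPGA multipliers over tilings by sub-multipliers. Each of these works optimizes within a prescribed family of partial products.

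On the lower bound side, Abelson and Andreae [6] and Brent and Kung [7] used information flow to bound area–time products. Those arguments do not count array cells. We know of no earlier quadratic lower bound on (1) under arbitrary recoding, or of a matching comparison between its rounding specifications.

### 2.3 Matrix Estimates

Write $\mathrm e(t)=\exp(2\pi it)$. Products, powers and functions of matrices are taken entrywise. The factorization norm $\gamma_2(X)$ is the infimum of $\max_a\|x_a\|\max_b\|y_b\|$ over factorizations $X(a,b)=\sum_ix_{a,i}y_{b,i}$. It satisfies $\gamma_2(XY)\le\gamma_2(X)\gamma_2(Y)$. For real $X$ it also satisfies [8]

$$
\gamma_2(X)\le\sqrt{\operatorname{rank}X}\,\max|X|. \tag{2}
$$

Let $\mathbb E$ denote the average entry and $\|\cdot\|$ the operator norm. For $G\times G$ matrices, Cauchy–Schwarz gives

$$
|\mathbb E\,XY|\le\gamma_2(X)\,\|Y\|/|G|. \tag{3}
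$$

If $1\le c<2n$ and $\mu$ is an odd multiple of $2^j$, then on $I\times I$

$$
\|\mathrm e(\mu ab/2^c)\|/2^n\le2^{(j-\min(c,\,2n-c))/2}. \tag{4}
$$

This standard estimate (see, for example, [9]) is trivial for $j\ge c$. Otherwise, consider the Fourier matrix of order $2^{c-j}$, whose norm is $2^{(c-j)/2}$. Up to permutation, our matrix is either a submatrix of it or a copy with every row and column repeated equally often. Both cases give (4).

We use two further published results, only for correct rounding.

**Radial isotropy (Forster [10]).** Suppose a finite family in $\mathbb R^d$ has at least $2d$ vectors, any $d$ of which are linearly independent. Then, after an invertible linear map, the normalized vectors $\hat x=x/\|x\|$ satisfy $\mathbb E\,\hat x\hat x^{\mathsf T}=\mathrm{Id}/d$.

**Short character sums (Banks and Shparlinski [11, Theorem 2.1]).** There are absolute constants $s_0,\xi>0$ such that, for integers $s_0\le s\le\nu$ and every primitive Dirichlet character $\chi$ modulo $2^\nu$,

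$$
\Big|\sum_{x=1}^{2^s}\chi(x)\Big|=O\big(2^{\,s-\xi s^3/\nu^2}\big). \tag{5}
$$

## 3. Methodology

The main obstacle is that the columns of a general array need not resemble those of the AND array, because recoding can move value between columns. We show that the value moved across any one boundary can be moved back cheaply. Any accurate array can then be cut into bands, and each band can be reused to build an exact multiplier. Correct rounding needs an additional argument, which shows that the low columns must also be accurate.

### 3.1 Repairing a Cut

The first lemma uses the familiar fact that a sufficiently small integer determinant vanishes. The divisibility in part (b) also appears in [12, (1.3)].

**Lemma 1.** *Let $W$ be an integer matrix and let $r\ge1$ be an integer.*

*(a) Suppose $|W|\le H$, and $W$ is within $\varepsilon$, entrywise, of a real matrix of rank at most $r$. If $4r^2H\varepsilon<1$, then $\operatorname{rank}W<2r$.*

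*(b) Suppose $|W|\le2^{n+1}$, and $W$ is congruent modulo $2^{2n}$ to an integer matrix of rank at most $r$. If $8(3r)^{3/2}<2^n$, then $\operatorname{rank}W<3r$.*

*Proof.* (a) In a $2r\times2r$ submatrix, all singular values are at most $2rH$, and the smallest $r$ are at most $2r\varepsilon$. The determinant is an integer of magnitude at most $(4r^2H\varepsilon)^r<1$.

(b) Write $W=X+2^{2n}Y$ with $X,Y$ integral and $\operatorname{rank}X\le r$. Expand a $3r\times3r$ minor by columns. Every nonzero term takes at least $2r$ columns from $2^{2n}Y$, so the minor is divisible by $2^{4nr}$. By Hadamard's inequality its magnitude is at most $(2^{n+1}\sqrt{3r})^{3r}<2^{4nr}$. ∎

The next lemma turns low rank into low cost. Its proof is the argument of Hambardzumyan, Lovett and Shirley [13] for Boolean matrices, applied to integer entries.

**Lemma 2.** *An integer matrix $W$ of rank at most $r$, with $|W|\le H$ and $H\ge2$, equals an array of $O(r\log^2(rH))$ AND cells.*

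*Proof.* Choose a maximal set of matrix columns $w_1,\dots,w_s$ with distinct subset sums. Some $r$ or fewer coordinates determine every vector in the column space. Therefore $2^s\le(2sH+1)^r$, which gives $s=O(r\log(rH))$.

Adjoining any other column creates two equal subset sums, exactly one of which uses that column. Hence

$$
W(a,b)=\sum_{i=1}^sw_i(a)\epsilon_i(b),\qquad\epsilon_i(b)\in\{-1,0,1\}.
$$

Split both factors into positive and negative parts, and expand the parts of $w_i$ in binary. Each term then uses $O(\log H)$ AND cells. ∎

### 3.2 The Cost of a Band

A band of $m$ columns and height $h$ in the AND array computes

$$
\Pi_{h,m}(x,y)=\sum_{i=0}^{h-1}\sum_{c=0}^{m-1}2^cx_iy_{c-i},
$$

where $x_0,\dots,x_{h-1}$ and $y_{1-h},\dots,y_{m-1}$ are bits.

**Lemma 3.** *Every array equal to $\Pi_{h,m}$ costs at least $\kappa hm$.*

*Proof.* Write a $\nu$-bit product as $\sum_{i,c\ge0}2^ca_ib_{c-i}$, taking bits outside the operands to be zero. Partition the pairs $(i,c)$ into $h\times m$ boxes. The box with corner $(i_0,c_0)$ contributes $2^{c_0}\Pi_{h,m}(x,y)$, where $x_i=a_{i_0+i}$ and $y_j=b_{c_0-i_0+j}$.

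At most $\lceil\nu/h\rceil((\nu+h)/m+2)$ boxes contribute. That many copies of the given array form an exact $\nu$-bit multiplier. Divide their cost by $\nu^2$ and let $\nu\to\infty$. ∎

We now extract such bands from an arbitrary array. The argument looks at $O(\log n)$ columns below each cut, an idea also used in the critical strips of Beame and Liew [14] for multiplier verification.

**Lemma 4.** *For integers $0\le p\le2n$, every array with error at most $2^p$ costs at least*

$$
\kappa N(n,p)-O\big((n\log n)^{3/2}\big).
$$

*Proof.* We may assume that $n$ is large and that the cost is at most $\kappa n^2$, so that $T=O(n^2)$. Set

$$
v=\lceil9\log n\rceil,\qquad m=\lceil n^{1/2}\log^{3/2}n\rceil.
$$

Let $P_{<c}$ be the sum of the cells in columns below $c$, and let $S_{<c}=\sum_{i+j<c}2^{i+j}a_ib_j$. For $p+v\le c\le2n$, the matrix

$$
W_c=\frac{P_{<c}-S_{<c}-\Delta}{2^c} \tag{6}
$$

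is integral, because $P_{<c}\equiv ab+\Delta\equiv S_{<c}+\Delta\pmod{2^c}$. Its entries are $O(n^2)$.

Let $T_c$ count the cells of $P$ in columns $c-v,\dots,c-1$. In (6), discard $\Delta$ and all terms of either array below column $c-v$. Each entry changes by $O(n^22^{-v})$. What remains has rank $O(T_c+vn)=O(n^2)$, since library cells have bounded rank.

Lemma 1(a) applies, because $n^82^{-v}\to0$. It gives $\operatorname{rank}W_c=O(T_c+vn)$. By Lemma 2, $W_c$ is therefore an array of cost

$$
O\big((T_c+vn)\log^2n\big). \tag{7}
$$

Place cuts at all $c\in[p+v,2n]$ in one residue class modulo $m$. Each cell is counted by at most $v$ of the numbers $T_c$. We can thus choose the class so that the sum of $T_c$ over the cuts is at most $vT/m$. The costs (7) then total $O(n^2\log^3n/m)$.

For consecutive cuts $c$ and $c'=c+m$, the unknown error $\Delta$ cancels:

$$
S_{<c'}-S_{<c}=(P_{<c'}-P_{<c})-2^{c'}W_{c'}+2^cW_c. \tag{8}
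$$

The right side is an array whose cells all lie in columns at least $c$, so it remains an array after division by $2^c$. Now set $a_i=0$ unless

$$
\max(0,c+m-n)\le i\le\min(n-1,c).
$$

If $h$ indices remain, the left side of (8) becomes $2^c\Pi_{h,m}$ after relabeling the bits. Moreover $h\ge\ell_j-m$ for every $c\le j<c'$. By Lemma 3, the right side of (8) costs at least

$$
\kappa\Big(\sum_{c\le j<c'}\ell_j-m^2\Big).
$$

This bound also holds, trivially, when $h=0$.

Sum over the bands. Each cell of $P$ is used at most once, and each $W_c$ at most twice. The bands cover all but $O(m)$ of the columns from $p$ upward. Consequently

$$
\operatorname{cost}(P)\ge\kappa N(n,p)-O(nm)-O(n^2\log^3n/m),
$$

and the choice of $m$ gives the claim. ∎

### 3.3 The Error of a Correctly Rounded Array

Correct rounding appears to allow an error of almost $2^n$ on most inputs. It forces a small one-sided error only when the product is very close to a rounding boundary. We show that a low-rank error cannot distinguish these rare inputs from typical ones. The proof adapts Forster's sign-rank method [10] to sparse constraints with additive slack.

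For odd $a,b$ and $n\ge2$, the number $ab/2^n$ is neither an integer nor a half-integer. Each rounding mode therefore returns $\lfloor(ab+\tau)/2^n\rfloor$ for a fixed $\tau\in\{0,2^{n-1},2^n\}$. Let $G$ be the set of odd operands. On $G\times G$, a correctly rounded array satisfies

$$
P\equiv ab+\tau+\Delta\pmod{2^{2n}},\qquad-\rho\le\Delta<2^n-\rho, \tag{9}
$$

where $\rho=(ab+\tau)\bmod2^n$.

**Lemma 5.** *Suppose a correctly rounded array has $O(n^2)$ cells. Then there are sets $A,B\subseteq G$, each of size $\Omega(2^n/n^2)$, such that $|\Delta|\le2^{O(n^{0.7})}$ on $A\times B$.*

*Proof.* Take $n$ large. The matrix $P-ab-\tau$ has rank $O(n^2)$. By Lemma 1(b), $\Delta$ has rank at most some $d=O(n^2)$.

Put $s=\lceil n^{0.7}\rceil$ and $D=2^s$, and let $S$ be the set of odd integers in $(0,D)$. Define

$$
\mathcal E_\pm=\{(a,b)\in G^2:\ ab+\tau\equiv\pm x\!\!\pmod{2^n}\text{ for some }x\in S\}.
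$$

By (9), $\Delta\ge-(D-1)$ on $\mathcal E_+$, and $\Delta\le D-1$ on $\mathcal E_-$.

We first show that these two sets are well distributed. Their defining conditions are equivalent to $ab\in\pm(1+\tau)S$ in the group of units modulo $2^n$. They are therefore regular bipartite graphs, whose nontrivial normalized singular values are

$$
\Big|\frac1{|S|}\sum_{x\in S}\chi(x)\Big|
$$

for the nonprincipal characters $\chi$ modulo $2^n$. Such a character coincides with a primitive character modulo some $2^\nu$, with $2\le\nu\le n$. If $\nu\le s$, the sum covers complete periods and vanishes. Otherwise (5) applies. The largest of these singular values thus satisfies

$$
\lambda=O(2^{-\xi n^{0.1}})<\frac1{4d}.
$$

Write $\mathbb E_\pm$ for the average over $\mathcal E_\pm$. Inequality (3) gives, for every matrix $X$ on $G\times G$,

$$
|\mathbb E_\pm X-\mathbb EX|\le\lambda\,\gamma_2(X). \tag{10}
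$$

Next factor $\Delta(a,b)=\langle x_a,y_b\rangle$ in $\mathbb R^d$. Perturb the vectors so that any $d$ of the $x_a$ are independent, every $y_b$ is nonzero, and each inner product changes by less than one. Then $\langle x_a,y_b\rangle>-D$ on $\mathcal E_+$, and $\langle x_a,y_b\rangle<D$ on $\mathcal E_-$.

Apply Forster's map to the $x_a$ and its inverse transpose to the $y_b$, which preserves inner products. The matrix $V(a,b)=\langle\hat x_a,\hat y_b\rangle$ now satisfies

$$
\mathbb EV^2=1/d,\qquad\gamma_2(V)\le1,\qquad\gamma_2(V^2)\le1.
$$

Let $\eta=1/(12d)$. Let $A$ index the $\lceil\eta|G|\rceil$ shortest vectors $x_a$, and let $\alpha$ be their greatest length. Define $B$ and $\beta$ in the same way from the $y_b$. If $\alpha\beta\le D/\eta$, then $|\Delta|\le12dD+1$ on $A\times B$, and we are done.

Suppose instead that $\alpha\beta>D/\eta$. Both coordinates of a random pair in $\mathcal E_+$ are uniformly distributed. With probability at least $1-2\eta$, the pair has $\|x_a\|\|y_b\|\ge\alpha\beta$, and hence $V>-\eta$. Since $|V|\le1$, we always have $V^2-V\le2\max(0,-V)$. It follows that

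$$
\mathbb E_+(V^2-V)\le2\eta+4\eta=6\eta.
$$

Likewise $\mathbb E_-(V^2+V)\le6\eta$. Adding these inequalities and applying (10) gives

$$
2/d-4\lambda\le12\eta=1/d,
$$

which contradicts $\lambda<1/(4d)$. ∎

Accuracy on $A\times B$ can be extended to all inputs by a few additional rows. We use the standard doubling argument for covering a group by translates, as in Babai and Erdős [15].

**Lemma 6.** *Suppose a correctly rounded array has $O(n^2)$ cells. By changing its recoders and adding $O(n\log n)$ AND cells, one obtains an array with error at most $2^{O(n^{0.7})}$ on all inputs.*

*Proof.* Take $A,B$ from Lemma 5. If a subset $U$ of $\mathbb Z/2^n\mathbb Z$ has density $\theta$, the average density of $U\cap(U+s)$ over all shifts $s$ is $\theta^2$. Apply this repeatedly, starting from the complement of $A$. After $j=O(\log n)$ steps the remaining density is at most

$$
(1-\Omega(n^{-2}))^{2^j}<2^{-n}.
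$$

Thus there are fixed $s_1,\dots,s_j\in[0,2^n)$ such that every $a$ is congruent modulo $2^n$ to some $a'\in A$ plus a subset sum of the $s_i$. Fix one such representation for each $a$. As an integer, $a-a'$ is a subset sum of $s_1,\dots,s_j$ and $j$ copies of $-2^n$. Choose $b'\in B$ similarly, and set

$$
P'(a,b)=P(a',b')-\tau+(a-a')b+a'(b-b').
$$

Then $P'\equiv ab+\Delta(a',b')\pmod{2^{2n}}$.

The maps $a\mapsto a'$ and $b\mapsto b'$ can be absorbed into the recoders. Each of the last two terms consists of $O(\log n)$ rows. Each row multiplies one Boolean function of one operand by an $O(n)$-bit function of the other, and so uses $O(n)$ AND cells. ∎

### 3.4 The Height of a Column

The preceding lemmas compare arrays with $\kappa$. To bound $\kappa$ itself, we examine the value $K$ that an array carries into column $c$. It has a small factorization norm, yet its fractional part is that of $ab/2^c$. The next lemma shows that such a matrix must have a large range.

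The idea resembles the Strang–Fix conditions [16]. A distribution whose Fourier transform is very small near nonzero integers cannot have short support.

**Lemma 7.** *Let $1\le c<2n$ and $\ell=\min(c,2n-c)$. Let $K$ be a real matrix on $I\times I$ with $|K|\le R/2$, such that $K-ab/2^c$ is constant modulo one. Let $Q\ge1$, and let $L\ge2$ be a power of two. Suppose that*

$$
\gamma_2(\mathrm e(\sigma K))\le\Gamma\quad\text{for all complex }\sigma\text{ with }|\sigma|=\delta:=\frac1{\pi\sqrt Q}.
$$

*Then*

$$
2^\ell\le L\,\Gamma^2\,(2L^2Q)^{RL/(L-1)}.
$$

*Proof.* The entire function $\varphi(s)=\mathbb E\,\mathrm e(sK)$ satisfies $\varphi(0)=1$ and $|\varphi(s)|\le\exp(\pi R|\operatorname{Im}s|)$. For an integer $\mu$ not divisible by $L$, inequalities (3) and (4) give

$$
|\varphi(\mu+\sigma)|\le\Gamma\sqrt{L2^{-\ell}}\qquad(|\sigma|=\delta). \tag{11}
$$

Let $\Omega$ be the complex plane with the closed discs of radius $\delta$ about these integers removed. The discs are disjoint, and $0\in\Omega$. Define

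$$
\omega(s)=\frac{L\sin(\pi s/L)}{\sin(\pi s)},\qquad J=\frac{RL}{L-1}.
$$

The singularities of $\omega$ at multiples of $L$ are removable, and $\omega(0)=1$. Throughout $\Omega$,

$$
|\omega(s)|\le C_{L,Q}\exp\big(-\pi(1-1/L)|\operatorname{Im}s|\big).
$$

Therefore $U=\ln|\varphi|+J\ln|\omega|$ is subharmonic and bounded above on $\Omega$. Apply the maximum principle to $U(s)-\epsilon\ln(|s-1|/\delta)$, which tends to $-\infty$ at infinity, and let $\epsilon\downarrow0$. We obtain

$$
0=U(0)\le\sup_{\partial\Omega}U. \tag{12}
$$

On a boundary circle, the product formula for the sine gives $|\sin\pi s|\ge\sin\pi\delta$. Concavity gives $\sin\pi\delta\ge(\sin1)/\sqrt Q$. Also $|\sin(\pi s/L)|\le\cosh(1/2)$. Since $(\cosh(1/2)/\sin1)^2<2$, we have $|\omega|^2\le2L^2Q$ on $\partial\Omega$. Substituting this and (11) into (12) proves the lemma. ∎

### 3.5 Commutative Truncated Arrays

For the upper bound we truncate symmetrically, as in [1], but use optimal exact multipliers as tiles. Given an error threshold $2^p$, proceed as follows.

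1. Choose $m\le n$, and split the operands into $m$-bit digits $A_i$ and $B_j$.
2. Retain the product $2^{m(i+j)}A_iB_j$ exactly when $m(i+j+2)>p-2\log n-1$.
3. Implement each retained product by an exact array of cost $E(m)$.
4. Sum the tiles to obtain $M$.

The retention rule is symmetric and each tile is exact, so $M(a,b)=M(b,a)$. At most $n^2$ products are omitted, each smaller than $2^{p-1}/n^2$. Hence

$$
0\le ab-M<2^{p-1}. \tag{13}
$$

Each retained tile covers $m^2$ positions of the zero-padded AND array, all in columns above $p-2\log n-1-2m$. The cost is therefore at most

$$
\frac{E(m)}{m^2}\big(N(n,p)+O(n\log n+nm)\big). \tag{14}
$$

The construction does not depend on expensive recoders. A fixed $m$ brings $E(m)/m^2$ within any prescribed distance of $\kappa$, and the recoders, shared between tiles, then need only $O(n)$ gates.

## 4. Results

### 4.1 The Cost of Rounding

**Theorem 1.** *For every finite library containing AND, we have $\kappa>0$. As $n\to\infty$, the minimum cost of an array (1) is given by the following table.*

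| Specification | Minimum cost |
|---|---|
| Exact | $(\kappa+o(1))\,n^2$ |
| Correctly rounded | $(\kappa+o(1))\,n^2$ |
| Faithfully rounded | $(\kappa/2+o(1))\,n^2$ |
| Error at most $2^p$, uniformly in integers $0\le p\le2n$ | $\kappa N(n,p)+o(n^2)$ |

*The same asymptotic costs hold when the array is required to be commutative.*

*Proof.* Lemma 4 gives the lower bound for every error threshold. Taking $p=0$ and $p=n+1$ gives the exact and faithful cases.

For correct rounding we may assume that there are $O(n^2)$ cells. Apply Lemma 6, and then Lemma 4 with $p=O(n^{0.7})$. Since $N(n,p)\ge n^2-p^2$, the cost is at least

$$
\kappa n^2-O\big((n\log n)^{3/2}\big).
$$

For the upper bounds, take $m=\lceil\sqrt n\rceil$ in Section 3.5. By (13) and (14), the resulting commutative array has error at most $2^p$ and cost at most $\kappa N(n,p)+o(n^2)$. It is exact when $p=0$. When $p=n$, the array $P=M+2^n-1$ satisfies $ab\le P\le ab+2^n-1$ and is faithful.

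An exact array already rounds down, and adding $2^n-1$ makes it round up. For rounding to nearest even, add $2^{n-1}$ and subtract one whenever $ab\equiv2^{n-1}\pmod{2^{n+1}}$. This symmetric condition depends only on the operands' numbers of trailing zeros and on their odd parts modulo four. Its indicator is a sum of at most $2n$ AND cells.

Finally, every library function is a sum of boundedly many weighted AND cells, since

$$
z(x,y)=\sum_{x_0,y_0}z(x_0,y_0)\,[x=x_0]\,[y=y_0].
$$

Positivity of $\kappa$ thus follows from the AND library, which is treated independently in Theorem 2(a). ∎

Any improvement in the leading term of a faithful array therefore implies the same proportional improvement for exact multiplication. At this order, no form of compensation within the model does better than truncating a good exact array.

### 4.2 The Choice of Cell

We now give every cell unit cost. The rank of a cell is the real rank of its table $z(x,y)$. A cell that sees one operand only through a digit with $q$ possible values has rank at most $q$, however it depends on the other operand.

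**Theorem 2.** *For unit-cost libraries the following bounds hold, with absolute implied constants.*

*(a) If AND is the only cell, then $0.36\le\kappa\le1$.*

*(b) If all cells are $\{0,1\}$-valued and have rank at most $q$, where $q\ge2$, then*

$$
\kappa\ge\frac1{\log q+2\log\log q+O(1)}.
$$

*(c) For the library consisting of AND and a $2^w$-to-one selector, with the selection made by one operand, $\kappa=(1+o(1))/w$ as $w\to\infty$.*

*(d) For the library of all Boolean gates with at most $u$ inputs, divided between the operands in any way, $\kappa=(2+o(1))/u$ as $u\to\infty$.*

*Proof.* For the lower bounds, take an exact array with $T$ cells. We use the identity $\sum_{c=1}^{2n-1}\min(c,2n-c)=n^2$.

(a) We compare a Fourier matrix with a product of simple phase matrices, in the manner of entangling-strength bounds for quantum gates [17]. Exactness gives

$$
\mathrm e(ab/2^c)=\prod_{c_t<c}\mathrm e\big(\pm2^{c_t-c}f_tg_t\big).
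$$

Pair the left side with its complex conjugate in (3), and use (4). This shows that its squared $\gamma_2$ norm is at least $2^{\min(c,2n-c)}$.

For bits $f,g$, the matrix $\mathrm e(\theta fg)$ agrees, up to row and column phases, with

$$
\cos(\pi\theta/2)+i(2f-1)(2g-1)\sin(\pi\theta/2).
$$

For $|\theta|\le1/2$, its squared $\gamma_2$ norm is therefore at most $1+\sin(\pi|\theta|)$. Taking logarithms and summing over $c$ gives

$$
n^2\le T\sum_{j\ge1}\log\big(1+\sin(\pi2^{-j})\big)<2.772\,T.
$$

Here the first seven terms total less than $2.736$, and the rest total at most $\pi/(128\ln2)<0.036$. Thus $\kappa\ge0.36$. The ordinary AND array gives $\kappa\le1$.

(b) For each $1\le c<2n$, put

$$
K=\sum_{c_t<c}\pm2^{c_t-c}\big(z_t-\tfrac12\big),\qquad R_c=\sum_{c_t<c}2^{c_t-c},\qquad Q=q+1.
$$

Then $|K|\le R_c/2$, and $K-ab/2^c$ is constant modulo one. By (2), $\gamma_2(K)\le R_c\sqrt Q/2$. For $|\sigma|=1/(\pi\sqrt Q)$, the exponential series therefore gives

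$$
\gamma_2(\mathrm e(\sigma K))\le\exp\big(2\pi|\sigma|\gamma_2(K)\big)\le\exp(R_c).
$$

Since $2\exp(2)<16$, Lemma 7 yields

$$
\min(c,2n-c)-\log L\le R_c\Lambda,\qquad\Lambda=\frac L{L-1}\log(16L^2Q).
$$

Each cell contributes at most $\sum_{j\ge1}2^{-j}=1$ to $\sum_cR_c$. Summing over $c$ gives $T\Lambda\ge n^2-2n\log L$, and hence $\kappa\ge1/\Lambda$. Take $L$ to be the least power of two with $L\ge1+\log Q$. Then $\Lambda=\log q+2\log\log q+O(1)$.

(c) The selector has rank $2^w$, so (b) gives the lower bound. Selecting among precomputed multiples of $b$ uses $\lceil n/w\rceil$ rows of $n+w$ cells. Hence $\kappa\le1/w$.

(d) One operand supplies at most $u/2$ inputs to each gate, so every gate has rank at most $2^{u/2}$. Part (b) gives the lower bound.

For the upper bound we use partially redundant multiples, an idea due to Bewick and Flynn [18]. Put $t=\lceil\sqrt u\rceil$ and $w=\lfloor(u-t)/2\rfloor$, and let $A$ be a $w$-bit digit of $a$. Let $B_c$ be the $t$-bit digit of $b$ starting at bit $c$. Define $\beta_c=(b\bmod2^c)/2^c$, and let $\tilde\beta_c$ be its truncation to $w$ fractional bits. The carry estimate $\theta_c=\lfloor A\tilde\beta_c\rfloor$ satisfies $0\le A\beta_c-\theta_c<2$.

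Since $2^t\beta_{c+t}=B_c+\beta_c$, the integer

$$
\begin{aligned}
D_c&=AB_c+\theta_c-2^t\theta_{c+t}\\
&=2^t(A\beta_{c+t}-\theta_{c+t})-(A\beta_c-\theta_c)
\end{aligned}
$$

lies in $(-2,2^{t+1})$. It has $t+2$ two's complement bits, each depending on at most $2w+t\le u$ operand bits.

The sum of $2^cD_c$ over $c=0,t,2t,\dots$ telescopes to $Ab$ after $\lceil(n+w)/t\rceil$ terms. Repeating this for all $\lceil n/w\rceil$ digits of $a$ gives

$$
\kappa\le\frac{t+2}{tw}=\frac{2+O(u^{-1/2})}u.\qquad∎
$$

A radix-$2^w$ Booth digit takes at most $2^w+1$ values, so (b) also applies to Booth selectors. For large $w$, the usual truncated count of about $n^2/(2w)$ selectors is thus optimal, up to a factor tending to one, over all recodings.

### 4.3 Guard Columns

Theorem 1 does not resolve the $O(n\log n)$ cells in the guard columns. Their width can be bounded separately, without fixing a library. If all cells lie in columns at least $k$, the array has the form $2^kM$ for an integer matrix $M$. The only restriction we place on $M$ is its rank.

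**Theorem 3.** *Let $2n\le d\le2^{n/2}$. The largest $k$ for which $2^kM$ is faithful, for some integer matrix $M$ of rank at most $d$, is*

$$
k=n-\log n+\log\log(2+d/n)+O(1),
$$

*with an absolute implied constant.*

*Proof.* Suppose that $2^kM$ is faithful. The input $a=2^{n-1}$, $b=2$ requires an odd output, so $k\le n$. For the upper bound on $k$ we may assume that $n$ is large and $k\ge n/2$.

The error $\Delta$ has magnitude at most $2^{n+1}$. By Lemma 1(b), its rank is at most $r=3(d+1)$. Set

$$
K=-\Delta/2^k,\qquad R=2^{n+2-k},\qquad Q=2+r/R.
$$

Then $|K|\le R/2$ and $K\equiv ab/2^k\pmod1$.

The entrywise power $K^j$ has rank at most $\binom{r+j-1}j$. The negative binomial series shows that

$$
\binom{r+j-1}j\le Q^j(1-1/Q)^{-r}\le Q^j4^{r/Q}\le Q^j4^R.
$$

Thus (2) gives $\gamma_2(K^j)\le2^R(R\sqrt Q/2)^j$. Summing the exponential series, we find that $\gamma_2(\mathrm e(\sigma K))\le2^R\exp(R)$ when $|\sigma|=1/(\pi\sqrt Q)$. Lemma 7, with $c=k$ and $L=2$, now gives

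$$
k-1\le2R\log(44Q).
$$

Write $y=n/R$. Since $k\ge n/2$, this inequality implies $y=O(\log(2+yd/n))$, and hence $y=O(\log(2+d/n))$. As $k=n+2-\log n+\log y$, the upper bound follows.

For the converse, let

$$
w=\lfloor\log(d/n)\rfloor,\qquad H=\lceil n/w\rceil,\qquad k=n-\lceil\log(H+1)\rceil.
$$

Split $a$ into $H$ digits $A_i$ of $w$ bits, and define

$$
M=\sum_{i=0}^{H-1}\big\lfloor2^{wi-k}A_ib\big\rfloor+2^{n-k}-1.
$$

Its rank is at most $H(2^w-1)+1\le d$. The floors reduce $2^kM$ by less than $H2^k\le2^n-2^k$. Hence $ab\le2^kM\le ab+2^n-1$, so the array is faithful. Finally, $k=n-\log n+\log w+O(1)$, as required. ∎

The truncated Booth array of [1] is a sum of $n/2$ products of a function of $a$ and a function of $b$, together with a constant. Its rank is at most $n/2+1$. Its $\log n+O(1)$ guard columns are therefore optimal, up to an additive constant, among all faithful arrays of rank $O(n)$, commutative or not. Even polynomial rank can save only $\log\log n+O(1)$ further columns.

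## 5. Conclusion

For any fixed finite cell library containing AND, one constant determines the leading cost of a multiplier array at every accuracy. Faithful rounding saves asymptotically half of that cost, correct rounding saves only lower-order terms, and commutativity carries no leading-order penalty. We determined the constant asymptotically for high-radix selectors and for gates with many inputs. We also showed that a logarithmic number of guard columns is necessary for faithful arrays of linear rank.

Two questions remain. The first is the exact value of $\kappa$ for small cells. For AND gates we have only shown that $0.36\le\kappa\le1$, so a recoding with $(1-\epsilon)n^2$ partial products has not been excluded. The second is to obtain sharp bounds at practical bitwidths. Our error terms, particularly the one from the character sum estimate, do not rank competing 32-bit or 64-bit designs. At those sizes, exact error analysis and synthesis are still needed.
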